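\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OI}{\Omega_{\mathrm I}}
\newcommand{\OO}{\Omega_{\mathrm O}}
\newcommand{\tU}{\tilde U}
\newcommand{\dd}{\mathrm{d}}

\title[Lyapunov functions by taking a square root]{Constructing Lyapunov functions of driving--driven systems by taking a square root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Lyapunov function for a driving--driven stochastic differential equation can be built from a solution of a Feynman--Kac equation, by a theorem of Chu, Jiang, and Li. We give a simpler proof of this theorem. The driving noise is uniformly elliptic, so the square root of their function absorbs the coupling error, and one completion of a square replaces their three regional estimates and their gradient hypothesis. We assume that the coupling error tends to zero uniformly in the driving variable. The original proof uses this too, and we show that the weaker condition printed in the original statement does not suffice. For a geometrically ergodic driving process and a bounded, locally H\"older growth rate of negative mean, the same argument removes the need to solve and extend a Feynman--Kac equation.
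\end{abstract}
\maketitle

\section{Introduction}
Does a given stochastic differential equation (SDE) return quickly from the remote parts of its state space? The standard way to show that it does is to find a function $W\ge1$ that satisfies
\begin{equation}\label{eq:drift}
\cL W\le-\delta W
\end{equation}
there, where $\cL$ is the generator and $\delta>0$. We refer to \cite{Khas,MT} for the role of such Lyapunov functions in stochastic stability.

In a \emph{driving--driven} system, a component $X_t$ has a natural Lyapunov function $V_\alpha$ whose growth rate $\alpha c(Y_t)$ depends on a second component $Y_t$ and may change sign. The dynamics of $Y_t$ become autonomous as $|X_t|\to\infty$, up to a coupling error of size $h$ in the drift. One then looks for a Lyapunov function $V_\alpha(x)U(y)$. Coti Zelati and Hairer \cite{CZH} obtained such a prefactor $U$ for a stochastic Lorenz system from a Poisson equation. Hani, Li, Nahmod, and Staffilani \cite{HLNS} obtained one for an energy cascade model from a Feynman--Kac equation, and Chu, Jiang, and Li \cite[Theorem 3.1]{CJL} turned that method into a general theorem.

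With the product $V_\alpha U$, the coupling error enters through the term $h|\nabla U|$. The proof in \cite{CJL} estimates this term on an inner domain, on an intermediate layer, and on the exterior, where it needs a separate gradient hypothesis. In this paper, we show that none of these estimates is needed.

The idea is visible in the scalar system
\[
\dd X_t=X_tc(Y_t)\,\dd t,\qquad
\dd Y_t=\big[g_0(Y_t)+e(X_t,Y_t)\big]\,\dd t+\sigma\,\dd B_t,
\]
with $\sigma>0$. Suppose that $U>0$ satisfies $\frac12\sigma^2U''+g_0U'+\alpha cU\le-rU$ with $r>0$, and put $\ell=U'/U$. For $x\ne0$, the product $F=|x|^\alpha U$ satisfies $\cL F\le(-r+e\ell)F$, which helps only if $\ell$ is under control. Its square root gains an It\^o correction:
\[
\frac{2\cL\sqrt F}{\sqrt F}\le-r+e\ell-\frac{\sigma^2\ell^2}{4}\le-r+\frac{e^2}{\sigma^2}.
\]
The last bound does not involve $U$.

Taking a power of a supersolution is a known device in the study of how principal eigenvalues depend on the drift; see Berestycki, Nirenberg, and Varadhan \cite[Proposition 5.1]{BNV} and Berestycki and Nadin \cite[Proposition 3.3]{BN}. The prefactor in our main theorem is that of \cite{CJL}. Our contribution is to combine the two. The resulting proof uses only calculus, and it also verifies that the prefactor is positive, which \cite{CJL} leaves implicit.

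One hypothesis must be read with care. Assumption 2(E) of \cite{CJL} is printed as $h\to0$ uniformly for $y$ in a bounded inner domain, but Case 2 of the proof there uses uniformity over all $y$. Under the literal wording the theorem is false. We therefore prove it under the hypothesis that the original proof uses.

Section \ref{sec:prelim} describes the setting and proves the square-root inequality. Section \ref{sec:construction} contains the main theorem and two special cases. Section \ref{sec:example} gives the counterexample to the literal wording.

\section{Probability preliminaries}\label{sec:prelim}
\subsection{Driving--driven systems and their generators}
Let $(X_t,Y_t)\in\R^{d_1}\times\R^{d_2}$ solve
\begin{equation}\label{eq:SDE}
\begin{aligned}
\dd X_t&=f(X_t,Y_t)\,\dd t+\sigma_x(X_t)\,\dd B^x_t,\\
\dd Y_t&=g(X_t,Y_t)\,\dd t+\sigma_y(Y_t)\,\dd B^y_t,
\end{aligned}
\end{equation}
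with $C^3$ coefficients and independent Wiener processes. Fix a vector field $g_0(y)$ and a function $h$ with $|g(x,y)-g_0(y)|\le h(x,y)$. Set
\[
\cL^X=f\cdot\nabla_x+\tfrac12\operatorname{tr}(\sigma_x\sigma_x^T\nabla_x^2),\qquad
\cL^{Y_0}=g_0\cdot\nabla_y+\tfrac12\operatorname{tr}(\sigma_y\sigma_y^T\nabla_y^2).
\]
The generator of \eqref{eq:SDE} is
\[
\cL=\cL_0+(g-g_0)\cdot\nabla_y,\qquad\text{where }\cL_0=\cL^X+\cL^{Y_0}.
\]
Given $\alpha>0$ and a function $c(y)$, we denote the Feynman--Kac operator by
\[
\cA=\cL^{Y_0}+\alpha c.
\]
Except in Section \ref{sec:degenerate}, we keep the standing assumption of \cite[Section 2]{CJL} that the driving noise is uniformly elliptic:
\begin{equation}\label{eq:elliptic}
\sigma_y\sigma_y^T\ge\lambda\,\mathrm{Id}\quad\text{for a constant }\lambda>0.
\end{equation}

\subsection{The square-root inequality}
\begin{lem}\label{lem:root}
Let $V(x)$ and $U(y)$ be positive $C^2$ functions, and let $W=\sqrt{VU}$. At every point where $\cL^XV\le\alpha cV$ and $\cA U\le-rU$, we have
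\[
2\cL W\le(-r+h^2/\lambda)\,W.
\]
\end{lem}
\begin{proof}
By the chain rule and the product rule,
\[
2W\cL_0W+|\sigma_x^T\nabla_xW|^2+|\sigma_y^T\nabla_yW|^2=\cL_0(VU)\le V\cA U\le-rW^2.
\]
Using \eqref{eq:elliptic} and completing the square, we obtain
\[
2W\cL W\le-rW^2-\lambda|\nabla_yW|^2+2hW|\nabla_yW|\le(-r+h^2/\lambda)\,W^2.\qedhere
\]
\end{proof}

\section{Construction of Lyapunov functions}\label{sec:construction}
\subsection{Main theorem}
The items below are labeled as in \cite[Assumption 2]{CJL}.

\begin{assumption}\label{as:main}
For some $\alpha>0$ and some function $c(y)$, the following hold.
\begin{enumerate}
\item[(A)] A $C^2$ function $V_\alpha:\R^{d_1}\to[1,\infty)$ satisfies $\cL^XV_\alpha\le\alpha cV_\alpha$ for all $y$ whenever $V_\alpha(x)$ is sufficiently large.
\item[(B)] There are bounded domains $\OI\subset\OO\subset\R^{d_2}$, a $C^2$ function $\tU:\R^{d_2}\to[1,\infty)$, functions $q(y)$ and $p(y)$ with $\inf p>0$, and a constant $\zeta>3\alpha$, such that
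\[
\cA\tU\le q\ \text{ in }\OI,\qquad
\cL^{Y_0}\tU\le-p\tU\ \text{ and }\ \zeta c<p\ \text{ outside }\OI.
\]
\item[(C)] For some $\gamma>0$, the equation $\cA Q=-q-\gamma$ has a positive solution $Q$ in $\OI$.
\item[(D)] This solution extends to a $C^2$ function on $\R^{d_2}$ such that, for a constant $C>0$,
\[
\cA Q\le\tfrac12p\tU\ \text{ in }\OO\setminus\OI,\qquad Q=C\le\tU\ \text{ outside }\OO.
\]
\item[(E)] As $|x|\to\infty$, $h(x,y)\to0$ uniformly for $y\in\R^{d_2}$.
\end{enumerate}
\end{assumption}

As in \cite{CJL}, the constancy of $Q$ in (D) is understood to include the vanishing of its derivatives outside $\OO$. With (E) read as explained in the introduction, every item is among the hypotheses of \cite[Theorem 3.1]{CJL}. That theorem also assumes
\begin{equation}\label{eq:gradient}
\zeta|\nabla\tU|<p\tU\quad\text{outside }\OI,
\end{equation}
which we omit.

\begin{theorem}\label{thm:main}
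Let the system \eqref{eq:SDE} satisfy \eqref{eq:elliptic} and Assumption \ref{as:main}. Then
\[
W(x,y)=2\sqrt{V_\alpha(x)\big(\tU(y)+Q(y)\big)}
\]
is a $C^2$ function with $W\ge1$, and there is $\delta>0$ such that $\cL W\le-\delta W$ for all $y\in\R^{d_2}$ whenever $V_\alpha(x)$ is sufficiently large.
\end{theorem}

\begin{proof}
Put $U=\tU+Q$. Outside $\OI$ we have $\alpha c\le p/3$, so (B) and (D) give
\begin{equation}\label{eq:outside}
\cA\tU\le-\tfrac23p\tU,\qquad\cA Q\le\tfrac12p\tU\qquad\text{outside }\OI.
\end{equation}
(Outside $\OO$, the second bound holds because $\cA Q=\alpha cC\le p\tU/3$.) Adding these bounds, and adding (B) and (C) in $\OI$, we get
\begin{equation}\label{eq:sum}
\cA U\le-\tfrac16p\tU\ \text{ outside }\OI,\qquad\cA U\le-\gamma\ \text{ in }\OI.
\end{equation}
Since $\inf p>0$, $U/\tU$ is bounded, and $U$ is bounded in $\OI$, there is $r>0$ with $\cA U\le-rU$ on $\R^{d_2}$.

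Next, $U\ge\frac14$. This is clear if $Q\ge0$. Otherwise $Q/\tU$ attains a negative minimum $-t$, at a point outside $\OI$. The nonnegative function $t\tU+Q$ vanishes at that point, so there $0\le\cA(t\tU+Q)\le(\frac12-\frac23t)p\tU$ by \eqref{eq:outside}. Thus $t\le\frac34$ and $U\ge\frac14\tU$.

Finally, if $V_\alpha(x)$ is large then so is $|x|$, and (E) gives $h^2\le\lambda r/2$ for all $y$. Lemma \ref{lem:root} yields $\cL W\le-\frac r4W$.
\end{proof}

The second paragraph is the classical maximum principle for a quotient, and it can be skipped if the extension in (D) is chosen nonnegative.

Because Lemma \ref{lem:root} is pointwise, the proof gives slightly more. With $K=\sup U/\tU$, \eqref{eq:sum} lets us apply the lemma with rate $p(y)/(6K)$ outside $\OI$. Hence the printed form of (E), with uniformity only on $\OI$, suffices if also $h^2\le\lambda p/(12K)$ outside $\OI$ for large $|x|$. The proof also applies to $V_\alpha=|x|^{-\alpha}$ for small $x\neq0$, with the limit in (E) taken as $x\to0$.

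\subsection{Special case 1: degenerate driving noise}\label{sec:degenerate}
Although \cite{CJL} assumes \eqref{eq:elliptic}, the argument there works without it, because of \eqref{eq:gradient}. For completeness we recover this case, by a condensed form of that argument.

\begin{prop}\label{prop:degenerate}
Suppose that Assumption \ref{as:main} and \eqref{eq:gradient} hold, with $\sigma_y$ possibly degenerate. Then the conclusion of Theorem \ref{thm:main} holds for $W=4V_\alpha(\tU+Q)$.
\end{prop}
\begin{proof}
The bounds on $U=\tU+Q$ above did not use \eqref{eq:elliptic}. The gradient of $U$ is bounded in $\OO$, and at most $p\tU/\zeta$ outside it. By \eqref{eq:sum}, there is therefore $N>0$ with $|\nabla U|\le-N\cA U$ everywhere. When $V_\alpha(x)$ is large we have $h\le1/(2N)$, and so
\[
\cL(V_\alpha U)\le V_\alpha\big(\cA U+h|\nabla U|\big)\le\tfrac12V_\alpha\cA U\le-\tfrac r2V_\alpha U.\qedhere
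\]
\end{proof}

\subsection{Special case 2: bounded growth rate}
For one-way coupled systems ($h=0$) with bounded $c$, \cite[Theorem 3.2]{CJL} replaces (B)--(D) by ergodicity and a negative mean of $c$. The conclusion of \cite{CJL} names the lack of a gradient bound as the obstacle to allowing $h\ne0$. Lemma \ref{lem:root} needs no such bound.

\begin{assumption}\label{as:ergodic}
The following hold for a bounded, locally H\"older function $c(y)$.
\begin{enumerate}
\item[(A)] Assumption \ref{as:main}(A) holds for all sufficiently small $\alpha>0$, and Assumption \ref{as:main}(E) holds.
\item[(B)] The field $g_0$ is locally Lipschitz, and $\cL^{Y_0}$ generates a nonexplosive diffusion $\tilde Y_t$ with semigroup $P_t$ and invariant probability measure $\pi$. There are a $C^2$ function $V_y\ge1$ and constants $a,b,M,\kappa>0$ such that, for all $t\ge0$,
\[
\cL^{Y_0}V_y\le-aV_y+b,\qquad|P_tc-\pi(c)|\le Me^{-\kappa t}V_y.
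\]
\item[(C)] $\pi(c)<0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:ergodic}
Let the system \eqref{eq:SDE} satisfy \eqref{eq:elliptic} and Assumption \ref{as:ergodic}. For every sufficiently small $\alpha>0$, there are a $C^2$ function $W\ge1$ and $\delta>0$ such that $\cL W\le-\delta W$ for all $y\in\R^{d_2}$ whenever $V_\alpha(x)$ is sufficiently large.
\end{theorem}

The prefactor below has the form used in \cite[Proposition 4.3]{CZH}, with a resolvent in place of the solution of a Poisson equation. We use two facts from Schauder theory for a strictly elliptic equation on a ball, with $C^\beta$ coefficients and right-hand side and a nonpositive zeroth-order coefficient. The Dirichlet problem with zero boundary data has a solution that is $C^{2,\beta}$ up to the boundary \cite[Theorem 6.14]{GT}. On a smaller ball, the $C^{2,\beta}$ norm of any solution is controlled by its supremum norm and the $C^\beta$ norm of the right-hand side \cite[Corollary 6.3]{GT}.

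\begin{proof}
Set $\varepsilon=-\pi(c)/b$, $s=\varepsilon a\kappa/(2M)$, and $\psi=\int_0^\infty e^{-st}P_tc\,\dd t$. Then $\psi$ is bounded and
\[
s\psi\le\pi(c)+\tfrac12\varepsilon aV_y.
\]
Moreover, $\psi$ is $C^2$ and $(s-\cL^{Y_0})\psi=c$. Indeed, let $\psi_n$ solve this equation in $\{|y|<n\}$ with zero boundary data. It\^o's formula gives $\psi_n(y)=\mathbb E_y\int_0^{\tau_n}e^{-st}c(\tilde Y_t)\,\dd t$, where $\tau_n$ is the exit time. Hence $\psi_n\to\psi$ pointwise and boundedly, and the interior estimate upgrades this to local $C^2$ convergence.

The function $\phi=\psi+\varepsilon V_y$ is bounded below, $\phi/V_y$ is bounded, and
\[
\cL^{Y_0}\phi+c=s\psi+\varepsilon\cL^{Y_0}V_y\le-\tfrac12\varepsilon aV_y.
\]
For small $\alpha$, the function $U=1+\alpha\phi$ therefore satisfies $\frac14\le U\le2V_y$ and
\[
\cA U=\alpha(\cL^{Y_0}\phi+c)+\alpha^2c\phi\le-\tfrac14\alpha\varepsilon aV_y\le-rU,\qquad r=\tfrac18\alpha\varepsilon a.
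\]
By Lemma \ref{lem:root} and Assumption \ref{as:main}(E), we may take $W=2\sqrt{V_\alpha U}$ and $\delta=r/4$.
\end{proof}

\section{Example}\label{sec:example}
We show that uniformity in (E) cannot be restricted to $\OI$, or even to bounded sets of $y$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=1$ on $[-4,4]$ and $\chi=0$ outside $(-5,5)$. Consider
\begin{equation}\label{eq:example}
\dd X_t=-X_t\chi(Y_t)\,\dd t,\qquad
\dd Y_t=-Y_t\,\chi\Big(\frac{Y_t}{1+X_t^2}\Big)\,\dd t+\sqrt2\,\dd B_t,
\end{equation}
with $g_0(y)=-y$ and $h=|g-g_0|$.

\begin{prop}
The system \eqref{eq:example} satisfies \eqref{eq:elliptic}, Assumption \ref{as:main}(A)--(D), and \eqref{eq:gradient}, and $h\to0$ as $|x|\to\infty$ uniformly on bounded sets of $y$. However, there are no positive $C^2$ function $W$, constant $\delta>0$, and point $x$ such that $\cL W(x,y)\le-\delta W(x,y)$ for all $y$.
\end{prop}
\begin{proof}
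The error $h$ vanishes for $|y|\le4(1+x^2)$. Let $v\ge1$ be smooth with $v(x)=|x|$ for $|x|\ge2$. Then (A) holds for every $\alpha>0$ with $V_\alpha=v^\alpha$ and $c=-\chi$. Choose
\[
\OI=(-2,2),\quad\OO=(-4,4),\quad\tU=1+y^2,\quad p=\zeta=\gamma=1,\quad q=2.
\]
We have $\cA\tU\le\cL^{Y_0}\tU=2-2y^2\le q$. For $|y|\ge2$, we also have $2-2y^2\le-\tU$ and $|\tU'|\le\frac45\tU$. Thus the displayed inequalities in (B) and \eqref{eq:gradient} hold for every $\alpha>0$, and the constant $Q=3/\alpha$ solves the equation in (C). For $\alpha=\frac14<\zeta/3$, (D) holds with $Q\equiv C=12$, since $\cA Q\le0$ and $\tU\ge17$ outside $\OO$.

Suppose that $W$, $\delta$, and $x$ exist. Both drifts vanish for $y\ge y_0:=5(1+x^2)$, so $w=W(x,\cdot)$ satisfies $w''\le-\delta w$ there. A positive concave function on $[y_0,\infty)$ is nondecreasing. Hence $w''\le-\delta w(y_0)<0$, which forces $w$ to become negative, a contradiction.
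\end{proof}

\section{Conclusion}
When the driving noise is uniformly elliptic, any positive $C^2$ prefactor with $\cA U\le-rU$, $r>0$, gives a Lyapunov function $\sqrt{V_\alpha U}$ that tolerates coupling errors up to $\sqrt{\lambda r/2}$. This threshold involves no derivative of $U$, which is why the regional estimates disappear from the proof. As in \cite{CJL}, we obtain \eqref{eq:drift} only where $V_\alpha$ is large. Ergodicity of a particular model still requires control of the remaining region and a minorization condition.

\end{document}
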